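# Approximability of Min-Max Location-Arc Routing Problems with Hard Capacities: Facility Limits versus Set-Up and Routing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization in undirected Location-Arc Routing Problems with $n$ unit-demand required edges, arbitrary hard facility capacities, and one route per facility. Only served edges consume capacity. Three similar-looking models turn out to have very different approximability. If at most $p$ facilities may be opened, there is a constant-factor approximation that respects both $p$ and every capacity. If set-up costs are added to the makespan instead, the best achievable factor is $\Theta(\log n)$ unless P = NP. That factor drops to $O(1/\varepsilon)$ when each capacity $b$ may be raised to $\lceil(1+\varepsilon)b\rceil$. If a given multiple of the total routing cost is added to the makespan, no factor $2^{\log^{1-\varepsilon}n}$ is achievable for any fixed $\varepsilon>0$, unless NP has quasi-polynomial algorithms. The constant factors come from a rounding theorem for a three-index relaxation. The lower bounds come from simulating directed arcs in an undirected network.

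**Key words:** Arc routing; location; hard capacities; makespan; approximation algorithms; inapproximability.

## 1 Introduction

In a Location-Arc Routing Problem (LARP) one chooses facilities, together with closed routes from them that serve prescribed edges of a network. Fernández, Laporte and Rodríguez-Pereira [12] formulated six LARPs and solved them by branch-and-cut. One of their aims was to compare a limit on the number of facilities with set-up costs as ways of controlling location decisions. They also observed that solutions of small routing cost tend to have a poor makespan, and conversely. The makespan models were the hardest to solve, and capacities made the min-cost models notably harder.

Without capacities, constant factors have long been known for min-max routing and location [2, 10, 19]. Das, Jain and Kumar [9] obtained a constant factor for min-max tree cover with a *uniform* hard capacity. Arbitrary hard capacities can be handled in the $k$-center problem, where no routes are built [1, 8].

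For total-cost objectives, Carrasco Heine, Demleitner and Matuschke [5] allow capacities to be violated. Zhao and Xiao [20] avoid violations when all vehicles have the same capacity and every facility can fill a vehicle. These results do not bound the makespan.

This paper determines how the two modeling choices above affect approximability when capacities are arbitrary and hard. Table 1 summarizes the results. Its first model is taken from [12]. The other two combine the makespan with the remaining criteria of that paper.

**Table 1: Summary of results**

| Model | Objective | Facility limit | Upper bound | Conditional lower bound |
|---|---|---|---|---|
| MM-$p$-LARP-UD | Makespan | Yes | $O(1)$ | |
| MM-LARP-UD | Makespan + set-up cost | No | $O(\log n)$ | $\Omega(\log n)$ |
| MMC-LARP-UD | Makespan + $\lambda\cdot$ routing cost | No | | $2^{\log^{1-\varepsilon}n}$ |

The contributions are the following:

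- We prove that a fractional plan of short routes can be made integral with a constant increase in length and no increase in any capacity. This gives a constant factor for the MM-$p$-LARP-UD.
- We determine the approximability of the set-up cost model up to a constant, and show that a small capacity slack removes the logarithm.
- We show that unequal capacities and short routes can simulate any directed transshipment network with polynomially bounded data. It follows that trading makespan against routing cost is as hard as Label Cover.

Section 2 defines the problems and states the theorems. Section 3 gives the relaxation and rounds its location variables. Section 4 constructs the routes, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Min-Max Location-Arc Routing Problems

Let $G=(V,E)$ be a connected undirected graph with integer costs $c_e\ge0$. Let $R\subseteq E$ be the set of required edges, with $n=|R|$. Each potential facility $d\in D\subseteq V$ has an integer capacity $b_d$ and a set-up cost $f_d\ge0$.

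A *solution* opens a set $O\subseteq D$ and assigns every required edge to an open facility, with at most $b_d$ edges assigned to $d$. Each $d\in O$ has one *route*, a closed walk from $d$ that traverses its assigned edges. The *makespan* is the largest route length, and the *routing cost* is the sum of the route lengths. We consider only feasible instances.

**Definition 2.1**

- *The MM-$p$-LARP-UD minimizes the makespan subject to $|O|\le p$.*
- *The MM-LARP-UD minimizes the makespan plus $f(O)$.*
- *The MMC-LARP-UD minimizes the makespan plus $\lambda$ times the routing cost, where $\lambda\ge0$ is part of the input.*

**Remark 2.1** As is usual in capacitated arc routing, a route may traverse an edge assigned to another facility without using capacity. Constraints (15) of [12] instead count every required edge traversed. Our results concern the former convention.

**Theorem 2.2** *The MM-$p$-LARP-UD has a deterministic polynomial-time constant-factor approximation algorithm.*

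**Theorem 2.3** *For the MM-LARP-UD:*

- *(a) There is a deterministic polynomial-time $O(\log n)$-approximation algorithm.*
- *(b) For some $\gamma>0$, approximation within $\gamma\log n$ is NP-hard.*
- *(c) For $0<\varepsilon\le1$, one can find in polynomial time a solution for the capacities $\lceil(1+\varepsilon)b_d\rceil$ whose value is $O(1/\varepsilon)$ times the optimum for the capacities $b_d$.*

**Theorem 2.4** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, the MMC-LARP-UD has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation algorithm.*

### 2.1 From routes to trees

The algorithms use an estimate $T>0$ of the makespan of an optimal solution. They try every power of two from 1 to $4c(E)$ and keep the best feasible output. They also try one value of $T$ so small that the guaranteed makespan is below 1, which covers the case of makespan zero. It therefore suffices to analyze a fixed $T$.

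For each $e\in R$, attach a new leaf to one end of $e$ by an edge of length $c_e$. These leaves are the *clients*, and they form the set $C$. Divide all lengths by $2T$. In this extended graph, $\operatorname{dist}$ denotes distance and $\operatorname{st}(X)$ denotes the minimum length of a tree containing $X$.

A route of length at most $T$ from $d$ that serves $S\subseteq C$ gives $\operatorname{st}(S\cup\{d\})\le1$, because adding the leaves at most doubles its length. Conversely, doubling a 2-approximate Steiner tree gives a route of original length at most $8T\operatorname{st}(S\cup\{d\})$. Here each visit to a leaf is replaced by traversing its required edge back and forth.

Call $S\subseteq C$ *short* if $\operatorname{st}(S)\le1$. Let $\chi^S$ be the incidence vector of $S$. The *weight* of $s\in\mathbb R_+^C$ is

$$w(s)=\min\Big\{\sum_{S\text{ short}}\alpha_S:\ \alpha\ge0,\ s\le\sum_{S\text{ short}}\alpha_S\chi^S\Big\}.$$

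The weight is monotone, subadditive and positively homogeneous. It is used only in the analysis. We write $s(U)=\sum_{v\in U}s_v$.

## 3 Mathematical programming formulation

We use a relaxation modeled on the three-index formulation of [12]. It has location variables $z_d$, service variables $s^d_v$, and variables $x^d_e\ge0$ on the edges of the extended graph. With $\bar c$ denoting the scaled lengths, the constraints are

$$x^d(\delta(S))\ge s^d_v\qquad d\notin S,\ v\in S\cap C\tag{1}$$

$$\sum_e\bar c_ex^d_e\le z_d,\qquad s^d(C)\le b_dz_d\qquad d\in D\tag{2}$$

$$\sum_{d\in D}s^d_v=1\qquad v\in C\tag{3}$$

$$0\le s^d_v\le z_d\le1,\qquad s^d_v=0\ \text{ if }\operatorname{dist}(d,v)>1.\tag{4}$$

Every solution of makespan at most $T$ gives a feasible point. Constraints (1) are separated by minimum cuts, so linear objectives can be optimized in polynomial time.

**Proposition 3.1** *Every rational solution of (1)–(4) satisfies $w(s^d)\le5z_d$.*

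**Proof:** We use a theorem of Bang-Jensen, Frank and Jackson [4]. An Eulerian digraph with root $d$ contains, for every $k$, a family of $k$ arc-disjoint arborescences rooted at $d$ such that each vertex $v$ lies in at least $\min\{k,\lambda(d,v)\}$ of them. Here $\lambda(d,v)$ is the local arc-connectivity.

Assume $z_d>0$ and choose $k$ so that $kx^d/z_d$ is integral. Replace each edge $e$ by $kx^d_e/z_d$ arcs in each direction. The arborescences have total length at most $2k$, and each client $v$ lies in at least $ks^d_v/z_d$ of them.

Cutting an Euler tour at integer lengths splits the clients of a tree of length $\ell$ into at most $2\ell+1$ short sets. We obtain at most $5k$ short sets in all. Give each the multiplier $z_d/k$. ■

Put $\omega=40$ and $r=43$.

**Definition 3.2** *A plan on $O\subseteq D$ is a family of vectors $s^d\in\mathbb R_+^C$, $d\in O$, such that*

$$\sum_{d\in O}s^d=\chi^C,\qquad s^d(C)\le b_d,\qquad w(s^d)\le\omega,$$

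*and $s^d_v>0$ implies $\operatorname{dist}(d,v)\le r$.*

### 3.1 A limit on the number of facilities

We need the following result of An et al. [1] (Lemma 9 of the arXiv version). Consider a rooted tree whose nodes have capacities $b_u$ and values $y_u\in(0,1]$. Suppose that $y_u=1$ at every non-leaf and that $\sum_u y_u$ is an integer. Then one can select $\sum_u y_u$ nodes in polynomial time with this property: for every node set $U$, the selected nodes within two tree edges of $U$ have total capacity at least $\sum_{u\in U}b_uy_u$.

**Proposition 3.3** *If some solution has makespan at most $T$ and at most $p$ facilities, then a plan on at most $p$ facilities can be found in polynomial time.*

**Proof:** As in [8], join $d\in D$ to $v\in C$ when $\operatorname{dist}(d,v)\le1$. Treat separately each component of this bipartite graph that contains clients, and minimize $\sum_d z_d$ subject to (1)–(4) in it. Every route of the assumed solution serves clients of its facility's component only. Hence the rounded-up optimal values sum to at most $p$, and it suffices to open $\lceil\sum_d z_d\rceil$ facilities in each component.

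*Clusters.* Choose a maximal set of clients with pairwise disjoint neighborhoods, called *centers*. Every client is within distance 2 of a center, and every facility is within distance 3. Assign each facility to its adjacent center if it has one, and otherwise to any center within distance 3. By (3) and (4), the cluster of center $i$ has total $z$-value $Y_i\ge1$.

Joining centers at distance at most 6 gives a connected graph. The cube of a spanning tree of this graph has a Hamiltonian path [14]. We can therefore order the centers so that consecutive ones are within distance 18.

*Within a cluster.* Sort the facilities with $z_d>0$ by nonincreasing capacity. Represent them by consecutive intervals of lengths $z_d$ in $[0,Y_i)$. Give the $k$-th facility the service lying over $[k-1,k)$, dividing each $s^d$ in proportion to length.

Every facility whose interval meets $[k-1,k)$ has index at least $k$, and thus no larger capacity. The load of the $k$-th facility is therefore at most its capacity times $y=\min\{1,Y_i-k+1\}$. Its new vector has weight at most 5 and is supported within distance 4 of the center.

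*Between clusters.* Open the facilities with $2\le k\le\lfloor Y_i\rfloor$. Arrange the first facilities of the clusters in a path, in the order of the centers. When $Y_i$ is fractional, attach facility number $\lceil Y_i\rceil$ to the first facility of its cluster as a leaf. Raise the values $y$ of these leaves, keeping them at most 1, until the total reaches its ceiling.

Open the nodes selected by the result of [1]. By Hall's condition, the vectors of the tree nodes can be divided among selected nodes within two tree edges without exceeding capacities. A selected node receives parts of at most eight vectors, so its weight is at most 40. Its clients lie within distance $3+36+4=43$. ■

### 3.2 Set-up costs with capacity slack

**Proposition 3.4** *Suppose that some solution has makespan at most $T$ and set-up cost $f^*$. For $0<\varepsilon\le1$, one can find in polynomial time a plan for the capacities $(1+\varepsilon)b_d$ whose set-up cost is at most $12f^*/\varepsilon$.*

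**Proof:** Minimize $\sum_d f_dz_d$ subject to (1)–(4), and let $\eta=\varepsilon/6$. For each client $v$, delete exactly $\eta$ of its service, taking facilities in nonincreasing order of capacity. Let $B_v$ be the set of facilities affected and $\beta_v$ their least capacity. Then $z(B_v)\ge\eta$, and every facility still serving $v$ has capacity at most $\beta_v$.

Scan the clients by nonincreasing $\beta_v$. Make $v$ a center if $B_v$ is disjoint from the sets of all earlier centers. Every client $v$ then has a center $v'$ within distance 2 with $\beta_{v'}\ge\beta_v$.

Open all facilities with $z_d\ge\eta$, and let them keep their service. Assign each other facility with positive service to the center of one of its clients. At a center $v$, sort the assigned facilities by nonincreasing capacity. Cut the list into *full* groups of $z$-value in $[\eta,2\eta)$, possibly followed by one smaller group.

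Open the cheapest facility of $B_v$ and give it the service of the first group. Open the cheapest facility of each full group and give it the service of the next group. The sets $B_v$ of the centers are disjoint. So are the groups and the singletons with $z_d\ge\eta$. The total set-up cost is therefore at most $2f^*/\eta$.

An open facility $d$ receives at most two groups, and their members have capacity at most $b_d$. Its load is thus at most $(1+4\eta)b_d$, its weight is at most $5(1+4\eta)$, and its clients lie within distance 7. Finally, divide all vectors by $1-\eta$ and note that $(1+4\eta)/(1-\eta)\le1+\varepsilon$. ■

## 4 Rounding algorithm

**Theorem 4.1** *Given a plan on $O$ with integer capacities, one can partition $C$ in polynomial time into sets $S_d$, $d\in O$, with $|S_d|\le b_d$ and $\operatorname{st}(S_d\cup\{d\})=O(1)$.*

We divide the clients into *districts* of bounded length and let each facility visit a bounded number of districts. Choosing the most populous district repeatedly is not enough, because one short route can contain a large part of districts of logarithmically many different sizes. We therefore attach some clients to earlier districts and then relay service from small districts to larger ones.

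### 4.1 Sponsors

The next proposition supplies the attachments. It can be viewed as a local form of the doubling argument for Steiner trees with priorities [6], with the classes determined by an ascending price process. Put $\Delta=576\omega$.

**Proposition 4.2** *Consider a plan, a linearly ordered set $X\subseteq O$, and a set $W\subseteq C$. For each $v\in W$, let $E(v)\subseteq X$ consist of facilities with $s^d_v>0$ and satisfy $\sum_{d\in E(v)}s^d_v\ge1/2$. In polynomial time, one can partition $W$ into short sets and give each set a sponsor in $X$ so that:*

- *(i) each facility sponsors at most $\Delta$ sets;*
- *(ii) the sponsor of the set containing $v$ is within distance $3r+6$ of $v$ and is no later than the last member of $E(v)$.*

**Proof:** *Prices.* For $x\in X$, let $N(x)=\{u\in X:\operatorname{dist}(x,u)\le2r+3\}$. We maintain prices $\kappa(u)$, initially zero. For real $\theta\le\kappa(x)+2$, let $\varphi(x,\theta)$ be the first $u\in N(x)$ with $\kappa(u)\le\theta$, if there is one. Define

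$$\operatorname{load}(u)=\sum_{x\in X}\operatorname{length}\{\theta\le\kappa(x)+2:\ \varphi(x,\theta)=u\}.$$

For $x\in N(u)$, the set in this sum is a possibly empty interval with left end $\kappa(u)$. Its right end is the minimum of $\kappa(x)+2$ and the prices of the members of $N(x)$ that precede $u$. Raising another price therefore cannot decrease $\operatorname{load}(u)$. Raising $\kappa(u)$ by $1/|X|$ decreases it by at most 1.

While some $u$ has load above 16, raise its price by $1/|X|$. At all times, every facility of positive price has load above 15. Let $\Phi=\sum_{u:\kappa(u)>0}e^{\kappa(u)}$. Since $\kappa(\varphi(x,\theta))\le\theta$,

$$15\Phi\le\sum_ue^{\kappa(u)}\operatorname{load}(u)\le\sum_x\int_{-\infty}^{\kappa(x)+2}e^\theta\,d\theta\le7.5\,(\Phi+|X|).$$

Thus $\Phi\le|X|$, and no price exceeds $\ln|X|$. The process stops after polynomially many steps, with all loads at most 16.

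*Pieces.* Let $W_k$ be the set of $v\in W$ with $\lfloor\min_{x\in E(v)}\kappa(x)\rfloor=k$. Join two clients of $W_k$ when their distance is at most 1, and compute a minimum spanning forest, breaking ties by a fixed order. Split each tree of length at least 1 into edge-disjoint subtrees with lengths in $[1,3)$, by the standard procedure of [10]. Leave the other trees whole. The vertex sets of the resulting trees are the *pieces* of class $k$.

Take any $q$ pieces of class $k$, and let $Y$ be their union. For $0\le t\le1$, let $\nu(t)$ be the number of components of $Y$ when clients at distance at most $t$ are joined. Then $\int_0^1\nu(t)\,dt$ equals $\nu(1)$ plus the length of the minimum spanning forest of $Y$ at threshold 1.

That forest contains the edges of the chosen pieces, since none of them is the largest edge on a cycle in $W_k$. Each chosen piece of length below 1 is a separate component at $t=1$. Hence $\int_0^1\nu(t)\,dt\ge q$.

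On the other hand, a short set lies on a closed walk of length at most 2. The number of components it meets at threshold $t$ is at most one plus the number of gaps longer than $t$ between its consecutive clients in $Y$. This number has integral at most 3. With $E(Y)=\bigcup_{v\in Y}E(v)$, we have $\chi^Y\le2\sum_{x\in E(Y)}s^x$, and so

$$q\le\int_0^1\nu(t)\,dt\le3w(\chi^Y)\le6\omega|E(Y)|.$$

By Hall's theorem, we can give every piece $Q$ a facility $x(Q)\in E(Q)$, using each facility at most $6\omega$ times per class.

*Sponsors.* Let $Q$ have class $k$, and let $x=x(Q)$. Then $\kappa(x)\ge k$. Every $v\in Q$ has some $u_v\in E(v)$ of price below $k+1$, and $u_v\in N(x)$. Thus, for every $\theta\in[k+1,k+2)$, the facility $\varphi(x,\theta)$ exists and is no later than any $u_v$. It satisfies (ii) for all $v\in Q$.

Assign $Q$ fractionally to these facilities by taking $\theta$ uniform in $[k+1,k+2)$. A pair $(x,\theta)$ is used by at most $6\omega$ pieces, so each facility receives at most $96\omega$ pieces fractionally. A flow computation gives an integral assignment with the same bound. Split each piece into at most six short sets and remove repeated clients. ■

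### 4.2 Districts

Put $L=4r+11$.

**Proposition 4.3** *Given a plan, one can compute in polynomial time a partition $P_1,\dots,P_q$ of $C$, integers $m_1\ge\dots\ge m_q\ge1$, and numbers $0\le h_{dj}\le s^d(P_j)$ such that:*

- *(D1) $\operatorname{st}(P_j)\le L$ and $m_j\le|P_j|\le2m_j$;*
- *(D2) every short set has at most $m_j$ clients in $P_j\cup\dots\cup P_q$;*
- *(D3) $H_j:=\sum_dh_{dj}\ge m_j/2$ for all $j$, and $\sum_jh_{dj}/m_j\le\Delta+1$ for all $d$.*

**Proof:** Start with $U=C$, $m_0=n$, and all facilities *active*. While $U\ne\emptyset$, perform iteration $j=1,2,\dots$ as follows.

1. For each $k\le\min\{|U|,m_{j-1}\}$, run Garg's 2-approximation for the cheapest tree on $k$ vertices [13] in the metric on $U$. Let $m_j$ be the largest $k$ for which the tree has length at most 4. Let the *core* $K_j$ consist of $m_j$ vertices of that tree.
2. Set $h_{dj}=s^d(K_j)$ for active $d$, and $h_{dj}=0$ otherwise. Remove $K_j$ from $U$.
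3. *Retire* each active facility with $\sum_{i\le j}h_{di}/m_i\ge\Delta$.
4. Move from $U$ to a set $W$ every client $v$ that receives at least half of its service from retired facilities. Let $E(v)$ be the set of currently retired facilities serving it.

Let $U_j$ be the set $U$ at the start of iteration $j$. A short set has a spanning tree of length at most 2 in the metric. By induction on $j$, every short set therefore has at most $m_j$ clients in $U_j$.

Every client of $U_j$ receives more than half of its service from active facilities. Moreover, $h_{dj}/m_j\le1$. These two facts give (D3).

Apply Proposition 4.2 to the retired facilities, ordered by retirement time. Distribute each set sponsored by $d$ over the indices $j$ in proportion to $h_{dj}/m_j$. These numbers sum to at least $\Delta$, and $d$ sponsors at most $\Delta$ sets. Index $j$ thus receives at most $\sum_dh_{dj}/m_j\le1$ in total.

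Hence the sponsored sets can be matched to distinct indices so that $h_{dj}>0$ whenever a set sponsored by $d$ is matched to $j$. Let $P_j$ be the union of $K_j$ and the set $Q$ matched to $j$, if any.

The sponsor of $Q$ was active at the start of iteration $j$. By (ii), it retired before any client of $Q$ was moved to $W$. Thus $Q\subseteq U_j$. This implies both $|Q|\le m_j$ and (D2). Connecting $K_j$ and $Q$ through the sponsor gives

$$\operatorname{st}(P_j)\le4+r+(3r+6)+1=L.\qquad■$$

### 4.3 Relaying service

For parameters $\mu$ and $r'$, consider the following system in variables $g_{dj}\ge0$:

$$\sum_dg_{dj}=|P_j|,\qquad\sum_jg_{dj}\le b_d,\qquad\sum_j\frac{g_{dj}}{|P_j|}\le\mu,\qquad g_{dj}=0\ \text{ if }\operatorname{dist}(d,P_j)>r'.\tag{5}$$

**Proposition 4.4** *For the districts of Proposition 4.3, system (5) is feasible with $\mu=6(\Delta+1)+5\omega$ and $r'=3r+L$.*

**Proof:** Say that an amount $a$ of service in $P_j$ has *mass* $a/m_j$. Since $|P_j|\ge m_j$, it suffices to bound the mass of each facility by $\mu$.

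Let $a_{dj}=s^d(P_j)-h_{dj}$. By (D2) and $w(s^d)\le\omega$,

$$\sum_{i\ge j}a_{di}\le\omega m_j.\tag{6}$$

For each $d$, cut the list $a_{d1},\dots,a_{dq}$ into consecutive blocks $t=0,1,\dots$ of mass $4\omega$, splitting entries where needed. The last block may be lighter. Let $\mu^t_{dj}$ be the mass of district $j$ in block $t$, and let $\tau^t_d$ be the total amount in blocks $t,t+1,\dots$.

If $\mu^t_{dj}>0$, all later blocks lie in districts of index at least $j$. Then (6) gives $\tau^{t+1}_d\le\omega m_j$. Consequently the numbers

$$e^t_{dj}=\tau^{t+1}_d\,\frac{\mu^t_{dj}}{4\omega}$$

satisfy $e^t_{dj}\le m_j\mu^t_{dj}/4$ and $\sum_je^t_{dj}=\tau^{t+1}_d$.

Define the *package* $A^t_d$ to contain the amount $m_j\mu^t_{dj}+e^t_{dj}$ of each district $j$. Its total amount is $\tau^t_d$, and its mass is at most $5\omega$.

Give each facility $d$ its amounts $h_{dj}$ and its package $A^0_d$. Its load is then $s^d(C)$. Next, for every $d,t,j$ and every facility $d'$, perform this exchange:

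- Facility $d'$ takes the fraction $\dfrac{\mu^t_{dj}}{4\omega}\cdot\dfrac{h_{d'j}}{H_j}$ of the package $A^{t+1}_d$.
- It gives up the equal amount $e^t_{dj}h_{d'j}/H_j$ from its share $h_{d'j}$ of $P_j$.

The total given up in $P_j$ is $\sum_{d,t}e^t_{dj}\le|P_j|/4\le H_j$, so no share becomes negative. This total is exactly the extra amount of $P_j$ placed in packages, and every package is fully distributed. District totals and facility loads are therefore preserved.

The mass received by $d'$ in the exchanges is at most

$$\frac54\sum_j\frac{h_{d'j}}{H_j}\sum_{d,t}\mu^t_{dj}\le\frac54\sum_j\frac{2h_{d'j}}{m_j}\cdot2\le5(\Delta+1).$$

Its initial mass was at most $\Delta+1+5\omega$, which gives the bound $\mu$.

Finally, $d'$ receives part of a package of $d$ only if both facilities are within distance $r$ of a common district. All districts in that package are then within distance $3r+L$ of $d'$. ■

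### 4.4 Integral assignment

The next proof starts from an extreme-point argument of the kind used in [15].

**Proposition 4.5** *Let $P_1,\dots,P_q$ be any partition of $C$ with $\operatorname{st}(P_j)\le L$ for which (5) is feasible. In polynomial time, one can partition $C$ into sets $S_d$ with $|S_d|\le b_d$ and*

$$\operatorname{st}(S_d\cup\{d\})\le(2\mu+5)(3r'+2L).$$

**Proof:** Take an extreme point $g$ of (5). The constraint matrix has one row per district and two rows per facility. The columns of the positive variables are linearly independent, so they can be matched to distinct rows in which they have nonzero entries.

Call $d$ the *parent* of $P_j$ if $g_{dj}$ is matched to the row of $P_j$. Each district has at most one parent. Each facility uses at most two districts of which it is not the parent.

For each $d$, sort its child districts by nondecreasing size. Cut the list greedily into consecutive groups with $\sum_jg_{dj}/|P_j|\le1$. Any two consecutive groups have total above 1, so there are at most $2\mu+1$ groups.

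Consider one group, renumbered $P_1,\dots,P_k$, and put $\sigma_i=g_{d1}+\dots+g_{di}$. The ordering gives $\sigma_i\le|P_i|$. Hence the facilities other than $d$ hold at least $\sigma_{i-1}$ of $P_i$. For $i=2,\dots,k$, let these facilities exchange the amount $\sigma_{i-1}$ of $P_i$ for the same amount of $P_{i-1}$. Let $d$ replace all its service in the group by the amount $\sigma_k$ of $P_k$.

All loads and district totals are preserved. Different groups contain different districts, so the exchanges can be made simultaneously. Each facility now uses at most $4+(2\mu+1)$ districts, all within distance $3r'+L$. By flow integrality there is an integral assignment within this support. Connecting $d$ to a tree for each of its districts gives the bound. ■

Propositions 4.3–4.5 prove Theorem 4.1.

### 4.5 Approximation guarantees

**Proof of Theorems 2.2 and 2.3(c):** Apply Theorem 4.1 to the plan of Proposition 3.3, or to the plan of Proposition 3.4 with its capacities rounded up. By Section 2.1, the resulting routes have length $O(T)$. No further facility is opened. ■

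**Proof of Theorem 2.3(a):** Build districts by repeating only step 1 of Proposition 4.3, setting $P_j=K_j$ and removing it from $U$. Then $|P_j|=m_j$, $\operatorname{st}(P_j)\le4$, and (D2) holds.

Construct a flow network with a source of capacity $b_d$ for each facility. This source feeds a directed path $(d,1),\dots,(d,q)$, in which the arc entering $(d,j)$ has capacity $m_j$. Node $(d,j)$ has arcs to the clients of $P_j$ within distance 1 of $d$. Each client has a unit arc to the sink.

The maximum flow value $\psi(O)$ from the sources in $O$ is an integer-valued monotone submodular function of $O$. By (D2), the facilities of any solution of makespan at most $T$ achieve the value $n$. Wolsey's greedy algorithm [18] finds a set $O$ with $\psi(O)=n$ whose cost is within a factor $1+\ln n$ of the cheapest such set.

Take an integral flow of value $n$, and list the clients of one facility by district index. The $k$-th client from the end lies in a district with $m_j\ge k$. Hence (5) holds with $\mu=1+\ln n$ and $r'=1$. Proposition 4.5 gives makespan $O(T\log n)$. ■

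## 5 Inapproximability

Hard arc capacities allow flow problems to express Set Cover [7], and directed fixed-charge flows can express Label Cover [11]. A LARP has neither arc capacities nor directions. We show that unequal facility capacities can take their place.

### 5.1 Simulating a directed network

A *transshipment instance* is a digraph with uncapacitated arcs $A$, integer supplies $\sigma_u\ge0$, and integer demands $t_u\ge0$. A feasible flow meets all demands and need not use all supplies. Such a flow exists if and only if $t(U)\le\sigma(U)$ for every node set $U$ with no entering arc.

Fix an integer $\rho\ge1$, and put

$$\ell=\rho+1,\qquad M=2\rho(\rho+1)|A|+1,\qquad\Gamma=M\sum_ut_u.$$

A client or facility *at a point* is represented by a pendant edge of length zero, which is required in the case of a client. Each node $u$ becomes a point with $Mt_u$ clients. If $\sigma_u>0$, it also has a *supply facility* of capacity $M\sigma_u$.

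Each arc $a=(u,v)$ has a chosen integer $\ell_a\ge1$. It is replaced by three parts made of unit-length edges:

1. a *first trunk*, which is a path of length $\ell_a$ from $u$ to a new point;
2. $\Gamma$ internally disjoint *strands* of length $\ell$ from that point to a new point $y_a$;
3. a *second trunk* of length $\ell$ from $y_a$ to $v$.

The graph is undirected, but we call the end of an edge that comes first on the way from $u$ to $v$ its *tail*. At the tail of each trunk edge, place $\Gamma$ clients and a facility of capacity $\Gamma$. At the tail of each strand edge, place one client and a facility of capacity 1. If necessary, make the graph connected with edges longer than $2\rho$.

**Proposition 5.1** *Call an arc used by a solution if every edge of its first trunk is traversed.*

- *(a) An acyclic integral feasible flow gives a solution of makespan at most 2. The solution opens only those supply facilities on which the flow draws. Its routing cost is at most the sum of $2(\ell_a+\ell\Gamma+\ell)$ over the arcs carrying flow.*
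- *(b) For every solution of makespan at most $2\rho$, the transshipment instance is feasible with only the used arcs and the supplies of open facilities.*

**Proof:** (a) Suppose that arc $a$ carries flow $\phi$, so that $M\phi\le\Gamma$. Each of its trunk facilities serves $M\phi$ clients at the head of its edge and $\Gamma-M\phi$ clients at the tail. On $M\phi$ strands, every facility serves a client at the head of its edge. On the other strands, every facility serves the client at the tail. By flow conservation, the supply facilities can serve the remaining clients without moving.

(b) Otherwise, there is a node set $U$ with no entering used arc whose demand exceeds its open supply. Form a point set $Z$ consisting of:

- the nodes of $U$ and all points of arcs with both ends in $U$;
- for each arc $a$ leaving $U$, its first trunk and its strands, excluding $y_a$;
- for each arc entering $U$, all points after one untraversed edge of its first trunk.

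The clients and the capacity placed at each tail cancel. Hence the number of clients in $Z$ exceeds the open capacity in $Z$ by at least $M$.

A route from outside $Z$ that serves a client in $Z$ must pass through $y_a$ for some arc $a$ leaving $U$. The whole route then lies within distance $\rho<\ell$ of $y_a$. Its facility is therefore one of at most $\rho+1$ facilities on the second trunk of $a$. The only clients of $Z$ it can reach are at interior points of the strands, one per point, so it serves at most $2\rho$ of them.

Thus at most $2\rho(\rho+1)|A|<M$ clients of $Z$ are served from outside, a contradiction. ■

### 5.2 Set-up costs

**Proof of Theorem 2.3(b):** For some $\gamma'>0$, Set Cover instances of size $N$ are NP-hard to approximate within $\gamma'\log N$ [17]. Create a node of demand 1 for each element. For each set, create a node whose supply is its cardinality, with arcs to its elements.

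Apply the construction with $\rho=N$ and all $\ell_a=1$. Supply facilities have set-up cost 1, and all other facilities have cost 0. The instance has polynomial size, so $\log n=O(\log N)$.

A cover of size $k$ gives a solution of value at most $k+2\le3k$. Conversely, consider a solution of value $K$. If its makespan is at most $2N$, Proposition 5.1(b) shows that its open supply facilities form a cover of size at most $K$. Otherwise $K>2N$, and the family of all sets is such a cover. An $\alpha$-approximation thus yields a $3\alpha$-approximation for Set Cover. ■

### 5.3 Routing costs

A Label Cover instance consists of a bipartite graph $(I\cup J,F)$ without isolated vertices, a label set, and a set of allowed label pairs for each edge. Its *value* is the largest fraction of edges satisfied by a labeling. Fix $\varepsilon>0$. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm distinguishes value 1 from value at most $2^{-\log^{1-\varepsilon}N}$, where $N$ is the instance size [3, 16].

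**Proof of Theorem 2.4:** We adapt the fixed-charge flow reduction of [11]. The transshipment instance has the following nodes and arcs.

- Each $i\in I$ has supply $\deg i$ and, for each label $k$, a *label arc* to a node $(i,k)$.
- Each $j\in J$ has demand $\deg j$ and, for each label $k'$, a *label arc* from a node $(j,k')$.
- For each edge $ij$ and allowed pair $(k,k')$, there is a *pair node* with supply 1 and arcs to $(i,k)$ and $(j,k')$.
- The demand of $(i,k)$ is the number of pair nodes adjacent to it.

Take $\rho=N$ and $K=2(1+\ell\Gamma+\ell)|A|$. Set $\ell_a=K\deg u$ for each label arc of a vertex $u\in I\cup J$, and $\ell_a=1$ for the other arcs. Let $\lambda=1/(5K|F|)$. The resulting LARP has polynomial size.

*Completeness.* Suppose that some labeling satisfies all edges. Each $i$ sends its supply along its chosen label arc. The $|F|$ pair nodes selected by the labeling send their units towards $J$, and all other pair nodes send theirs to the adjacent node $(i,k)$. This flow is feasible. By Proposition 5.1(a), there is a solution with makespan at most 2 and routing cost at most $4K|F|+K\le1/\lambda$. Its value is at most 3.

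*Soundness.* Suppose that a solution has value at most $3\alpha\le2N$. By Proposition 5.1(b), there is an integral feasible flow on the used arcs. Let $\mathcal L_u$ be the set of labels of $u$ whose arcs are used. The routing cost is at least $K\sum_u|\mathcal L_u|\deg u$, so

$$\sum_u|\mathcal L_u|\deg u\le15\alpha|F|.$$

The vertices with $|\mathcal L_u|>30\alpha$ therefore have total degree at most $|F|/2$.

Call a pair node *active* if it sends its unit towards $J$. Exactly $\deg j$ active pairs involve $j$, so there are $|F|$ active pairs. An active pair leaves a unit of demand at $(i,k)$ that only $i$ can meet. Hence at most $\deg i$ active pairs involve $i$, and every active pair has $k\in\mathcal L_i$ and $k'\in\mathcal L_j$.

It follows that at least $|F|/2$ active pairs have both lists of size at most $30\alpha$. Choosing a uniformly random label from each nonempty list satisfies an expected fraction of at least $1/(1800\alpha^2)$ of the edges.

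Now let $\alpha=2^{\log^{1-\varepsilon}n}$. Since $n=N^{O(1)}$, for large $N$ we have $3\alpha\le2N$ and $1800\alpha^2<2^{\log^{1-\varepsilon/2}N}$. An $\alpha$-approximation would therefore distinguish the two cases of Label Cover with parameter $\varepsilon/2$. ■

## 6 Conclusions

With arbitrary hard capacities and a makespan objective, a facility limit and set-up costs are not interchangeable. The former admits a constant factor, while the latter has a logarithmic threshold that disappears with a small capacity slack. Weighing the makespan against the total routing cost is harder still, even when facilities are free. Our constants are large, and the algorithms have not been implemented.

Two questions remain open here. We do not know whether an $O(\log n)$ factor on the set-up cost can be combined with a constant factor on the makespan under exact capacities. We also do not obtain a constant factor for the two capacitated min-cost models of [12]. Our lower bounds do not apply to those models, because the simulation of directed arcs depends on every route being short.
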